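# SADDLE POINT AVOIDANCE AND ATTRACTION IN A FIRST-ORDER AFFINE SCALING BACKTRACKING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu's interior point algorithm combines the Coleman–Li scaling, which depends on the signs of the reduced gradient, with nonmonotone backtracking. We ask whether its first-order form avoids strict saddle points from almost every starting point. It need not: a nondegenerate interior saddle point of a quadratic can attract an open set, with backtracking, with a constant step or with exact line search.

We then find how short the steps must be to prevent this. Consider a saddle point with strict complementarity and independent active constraints, and let $b$ be its scaled curvature bound. Exclude countably many step parameters, and assume that the step is short relative to the bound multipliers and to the feasibility correction. Then an eventually constant step $t$ avoids the saddle point almost surely if $tb<2$. For feasible iterates under linear constraints, backtracking from $\bar t$ with Armijo constant $\beta$ and memory $M$ avoids it if $\bar tb<1+a$, where $a^{-2M}-a^2=2\beta(1+a)$. Both constants are best possible. The statements about $1+a$ hold for every $M$ and every backtracking factor other than $1/2$, provided that $\beta$ is small enough.

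## 1. Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge 0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable and $m=0$ is allowed. Zhu [16] proposed an interior point algorithm for (1.1) with two characteristic ingredients. The first is the scaling of Coleman and Li [2], which gives the $i$-th variable the weight $x_i$ or $1$ according to the sign of its reduced gradient. The second is the nonmonotone backtracking rule of Grippo, Lampariello and Lucidi [5]. The global analysis in [16] deals with first-order stationarity, and the local analysis assumes convergence to a strong minimiser. We ask which stationary points are reached when the quadratic model carries no curvature information, so that the step follows the scaled gradient.

For many first-order methods, almost no starting point leads to a strict saddle point. Lee et al. [6] proved this for gradient descent and mirror descent with short constant steps. Panageas, Piliouras and Wang [13] treated multiplicative weights, and Davis and Drusvyatskiy [3] treated proximal methods at saddle points with an active manifold. Muşat and Boumal [8] showed that gradient descent needs no upper bound on the step. Almost every initial step will do, even with an Armijo search that starts from the last accepted step. Recent extensions cover time-dependent [9] and stochastic [14] iterations. In the other direction, Nouiehed, Lee and Razaviyayn [11] showed that projected gradient descent can converge with positive probability to a saddle point on the boundary.

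These avoidance theorems rest on a linear approximation of the iteration at the saddle point. The Coleman–Li iteration has none in general, even at an interior saddle point, because every surface on which a weight switches passes through that point. The answer turns out to differ from the one for gradient descent.

Call a strict saddle point *regular* if strict complementarity holds there and the active constraint gradients are independent. Let $b$ be its scaled curvature bound, defined in (3.1). We prove the following.

1. For all but countably many step parameters, almost no run with an eventually constant step $t$ converges to a regular saddle point with $tb<2$. The step must also satisfy the two bounds in (3.2) that come from the constraints. The function $c$ may be nonlinear, and the saddle points need not be isolated (Theorem 3.3).

2. Suppose that $c$ is affine and the iterates are feasible. With the same exceptional steps and the same bound involving the multipliers, backtracking from $\bar t$ avoids regular saddle points when $\bar tb<1+a$. Here $a\in(0,1)$ solves
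$$a^{-2M}-a^2=2\beta(1+a), \tag{1.2}$$
where $\beta$ is the Armijo constant and $M$ is the memory. Arbitrarily close above $1+a$, the saddle point of a quadratic in two variables can attract an open set (Theorems 3.5 and 4.2). Both statements hold, for example, if the backtracking factor $\omega$ satisfies $4\beta\le|1-2\omega|\le1-4\beta$.

3. Arbitrarily close above $2$, the saddle point of a quadratic in five variables can attract an open set while every first trial step is accepted, whatever $\beta$, $\omega$ and $M$ are (Theorem 4.4). So the constant $2$ is also sharp, and the theorem of [8] does not extend to this scaling. With two more variables, attraction occurs for exact line search and for Cauchy steps (Corollary 4.5).

In the examples the saddle point is interior, the Hessian is nonsingular and the objective decreases at every step. The sign dependence of the scaling is essential. For unscaled gradient descent on a quadratic, the component along a negative eigenvector grows whatever steps are taken.

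Several tools are borrowed. Indefinite quadratic forms on pairs of orbits are classical in dynamics [7], and the use of generic steps to pull back null sets follows [8]. In the two-variable example the line search acts like quantised feedback on an unstable linear system [4]. The five-variable example uses known periodic orbits of the skew tent map [12].

Section 2 states the algorithm, Section 3 proves the avoidance results, and Section 4 constructs the attracting saddle points.

## 2. Algorithm

Write $g=\nabla f$ and $A=[\nabla c_1,\dots,\nabla c_m]$, and assume that $A(x)$ has full column rank for $x>0$. Given $x>0$ and $\lambda\in\mathbb R^m$, put

$$r=g(x)-A(x)\lambda,\qquad w_i=\begin{cases}x_i,& r_i\ge0,\\ 1,& r_i<0,\end{cases}\qquad W=\operatorname{diag}(w_1,\dots,w_n). \tag{2.1}$$

The scaling matrix of [16] is $D=W^{-1/2}$, and its multiplier is the weighted least squares estimate, characterised by

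$$A(x)^TWr=0. \tag{2.2}$$

Thus $W$ and $\lambda$ are defined in terms of each other. The two conditions form an asymmetric least squares problem in the sense of [10].

**LEMMA 2.1.** *For each $x>0$, conditions (2.1)–(2.2) have exactly one solution $\lambda(x)$, and it is continuous in $x$.*

PROOF. The conditions say that $\lambda$ is a stationary point of

$$\sum_i\big[x_i\max\{r_i,0\}^2+\min\{r_i,0\}^2\big]. \tag{2.3}$$

This function is strongly convex in $\lambda$, locally uniformly in $x$. Its gradient with respect to $\lambda$ is continuous in $(x,\lambda)$. ∎

With this multiplier, define

$$d^h=-Wr,\qquad d^v=-A(A^TA)^{-1}c,\qquad d=d^h+\nu d^v,\qquad \sigma^2=r^TWr,$$

where $\nu>0$ is fixed. Then $A^Td^h=0$ and $g^Td^h=-\sigma^2$, and $\sigma^2$ is the minimum of (2.3).

We distinguish two cases. In the *general case*, $\mathcal X=\{x: x>0\}$. In the *linear case*, $c$ is affine or absent and $\mathcal X=\{x>0: c(x)=0\}$. In the linear case $d^v=0$ on $\mathcal X$, so the value of $\nu$ is immaterial. A *null set* has Lebesgue measure zero in the affine hull of $\mathcal X$.

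**Algorithm.**

*Initialisation step.* Fix $\bar t>0$, $\beta\in(0,1/2)$, $\omega\in(0,1)$, an integer $M\ge0$ and a point $x_0\in\mathcal X$. Put $k=0$.

*Main step.*

(1) Compute $d_k=d(x_k)$ and $\sigma_k=\sigma(x_k)$.

(2) Let $t_k$ be the first of $\bar t,\bar t\omega,\bar t\omega^2,\dots$ for which $x_k+t_kd_k$ is positive and passes an acceptance test. In the linear case the test is

$$f(x_k+t_kd_k)\le\max_{0\le j\le\min\{k,M\}}f(x_{k-j})-\beta t_k\sigma_k^2. \tag{2.4}$$

In the general case any test may be used, such as the one in [16] based on Fletcher's penalty function.

(3) Put $x_{k+1}=x_k+t_kd_k$, increase $k$ by one and return to (1).

REMARK 1. Take the model matrix in [16] to be $\nu D_k^2$ and suppose that the trust regions are inactive. The horizontal and vertical steps there are then $d^h/\nu$ and $d^v$, which gives our trial steps with $\bar t=1/\nu$. In the linear case Fletcher's function equals $f$, and the test of [16] becomes (2.4). We omit the radius update, and we enforce positivity by backtracking. The value $M=0$ gives Armijo's rule.

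REMARK 2. For $J\subseteq\{1,\dots,n\}$, let $d_J(x)$ be the direction obtained by using the weight $x_i$ for $i\in J$, the weight $1$ for $i\notin J$, and the multiplier given by (2.2) for these weights. Each $d_J$ is continuously differentiable for $x>0$. The direction $d$ is continuous, and $d(x)=d_J(x)$ for $J=\{i:r_i(x)\ge0\}$.

## 3. Convergence analysis

The limit points that we consider satisfy the following conditions, which also appear in the local analysis of [16].

**ASSUMPTION H1.** The point $x_*$ is feasible. With $S=\{i:x_{*,i}=0\}$, the rows of $A(x_*)$ with indices outside $S$ have rank $m$.

**ASSUMPTION H2.** For some $\lambda_*$, the vector $r_*=g(x_*)-A(x_*)\lambda_*$ is positive on $S$ and zero elsewhere.

At such a point let $H$ be the Hessian of $f-\lambda_*^Tc$, and let

$$V=\{v:A(x_*)^Tv=0,\ v_S=0\}.$$

Define

$$\|v\|_*^2=\sum_i\frac{v_i^2}{\max\{x_{*,i},1\}},\qquad b(x_*)=\max\{v^THv: v\in V,\ \|v\|_*\le1\}\ge0. \tag{3.1}$$

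We call $x_*$ a *regular saddle point* if H1 and H2 hold and $v^THv<0$ for some $v\in V$.

Under H1 and H2 we have $r(x)\to r_*$ as $x\to x_*$ with $x>0$. Indeed, evaluating (2.3) at $\lambda_*$ shows that $\sigma(x)\to0$. Hence $r_i(x)\to0$ for $i\notin S$, and H1 gives $\lambda(x)\to\lambda_*$.

Write $T_t(x)=x+td(x)$.

**LEMMA 3.1.** *For all but countably many $t>0$, the preimage in $\mathcal X$ of every null set under $T_t$ is null.*

PROOF. By Remark 2 it suffices to treat each map $x\mapsto x+td_J(x)$. Let $Z_t\subseteq\mathcal X$ be the set where its derivative, taken within the affine hull of $\mathcal X$, is singular. The determinant is a polynomial in $t$ of degree at most $n$ and equals $1$ at $t=0$. So each point belongs to at most $n$ of the sets $Z_t$.

For a probability measure on $\mathcal X$ equivalent to Lebesgue measure, the measures of any finitely many $Z_t$ therefore sum to at most $n$. Thus $Z_t$ is null for all but countably many $t$. Outside $Z_t$ the map is a local diffeomorphism. ∎

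**LEMMA 3.2.** *Let $x_*$ be a regular saddle point, and suppose that*

$$t\,b(x_*)<2,\qquad t\|r_*\|_\infty<1,\qquad t\nu<2. \tag{3.2}$$

*Then there is an open ball $\mathcal U$ about $x_*$ such that the points whose orbits under $T_t$ stay in $\mathcal U\cap\mathcal X$ form a null set.*

PROOF. We construct a quadratic form whose negative values grow under every branch of $T_t$. Write $A=A(x_*)$ and $b=b(x_*)$.

*Step 1: the branches.* Near $x_*$ only sets $J\supseteq S$ occur in Remark 2. For such $J$, the weight matrix $W$ at $x_*$ vanishes on $S$ and is positive elsewhere. By H1, $A^TWA$ is nonsingular, so $d_J$ is continuously differentiable on a full neighbourhood of $x_*$. Since $Wr_*=0$, its multiplier at $x_*$ is $\lambda_*$. The derivative $L_J$ of $x+td_J(x)$ at $x_*$ is therefore

$$L_Jv=v-th-t\nu A(A^TA)^{-1}A^Tv,\qquad h=\operatorname{diag}(r_*)v+W(Hv-A\lambda'), \tag{3.3}$$

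where $\lambda'$ is determined by $A^Th=0$. Let $\mathcal L$ be the convex hull of the matrices $L_J$.

Put $\pi v=(A^Tv,v_S)$, so that $\ker\pi=V$. By (3.3), $\pi L=L_0\pi$ for all $L\in\mathcal L$, where $L_0$ is a fixed triangular matrix with diagonal entries $1-t\nu$ and $1-tr_{*,i}$, $i\in S$. By (3.2), there is an inner product norm $|\cdot|$ in which $L_0$ is nonexpansive.

*Step 2: the action on $V$.* Let $P$ be the orthogonal projector onto $V$. For $v\in\mathbb R^n$ put

$$z=PHPv,\qquad Q_0(v)=v^Tz.$$

If $v\in V$, then $L_Jv=v-th$, where $h\in V$ satisfies

$$\sum_{i\notin S}h_iv_i'/w_i=z^Tv'\quad\text{for all }v'\in V.$$

Take first $v'=h$, and then $v'=z$ with the Cauchy–Schwarz inequality. This gives

$$\|h\|_*^2\le z^Th,\qquad z^Th\ge w_0\|z\|^2,$$

where $w_0=\min_{i\notin S}\min\{x_{*,i},1\}$. Both inequalities are preserved by convex combinations of the vectors $h$. Hence, for $L\in\mathcal L$ and $v\in V$,

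$$Q_0(Lv)=Q_0(v)-2tz^Th+t^2h^THh\le Q_0(v)-t(2-tb)w_0\|z\|^2. \tag{3.4}$$

*Step 3: the quadratic form.* For general $v$ we have $\|v-Pv\|=O(|\pi v|)$ and $|Q_0(v)|=O(\|z\|^2)$. Uniformly for $L\in\mathcal L$, we also have

$$Lv-v=O(\|z\|+|\pi v|),\qquad Q_0(Lv)=Q_0(LPv)+O(\|z\|\,|\pi v|+|\pi v|^2).$$

By (3.4) and Young's inequality, there are positive constants $\chi$, $C_0$ and $C_1$ such that

$$\begin{aligned}
Q_0(Lv)-(1+\chi)Q_0(v)&\le-C_0\|z\|^2+C_1|\pi v|^2,\\
\|Lv\|^2-(1+\chi)\|v\|^2&\le-\tfrac12\chi\|v\|^2+C_1(\|z\|^2+|\pi v|^2),\\
|\pi Lv|^2-(1+\chi)|\pi v|^2&\le-\chi|\pi v|^2.
\end{aligned}$$

Fix $v_-\in V$ with $v_-^THv_-<0$, and put

$$Q(v)=Q_0(v)+\epsilon\|v\|^2+(2C_1/\chi)|\pi v|^2.$$

Choose $0<\epsilon\le\min\{1,C_0/C_1\}$ so small that $Q(v_-)<0$. Adding the three inequalities with these weights gives

$$Q(Lv)\le(1+\chi)Q(v)-\tfrac12\epsilon\chi\|v\|^2.$$

Consequently $Q(Lv)\le(1+\chi)Q(v)$ for every matrix $L$ close enough to $\mathcal L$.

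*Step 4: pairs of orbits.* Let $x$ and $y$ be positive points in a small ball $\mathcal U$ about $x_*$. On the segment joining them, $T_t$ is a continuous selection of finitely many continuously differentiable maps. It is therefore Lipschitz, and almost everywhere its derivative along the segment is that of one of these maps [15, Section 4.1]. Integration gives $T_t(y)-T_t(x)=L(y-x)$ with $L$ close to $\mathcal L$. Hence

$$Q(T_t(y)-T_t(x))\le(1+\chi)Q(y-x).$$

Suppose that $y-x$ is a nonzero multiple of $v_-$ and that both orbits stay in $\mathcal U\cap\mathcal X$. Then $Q(T_t^k(y)-T_t^k(x))\to-\infty$, which is impossible because $\mathcal U$ is bounded. So the Borel set in the statement meets each line parallel to $v_-$ at most once. It is null by Fubini's theorem. ∎

Let $\mathcal E$ be the countable set of all $\bar t$ such that some $\bar t\omega^j$ is exceptional in Lemma 3.1. In the general case $\mathcal E$ depends on $\nu$, and it may contain $1/\nu$.

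**THEOREM 3.3.** *Let $\bar t\notin\mathcal E$. Consider the points $x_0\in\mathcal X$ from which the algorithm has $t_k$ equal to some constant $t$ for all large $k$ and converges to a regular saddle point satisfying (3.2). These points form a null set. In the linear case the condition $t\nu<2$ may be omitted.*

PROOF. Fix $t=\bar t\omega^j$. The regular saddle points satisfying (3.2) are covered by the balls of Lemma 3.2, and hence by countably many of them. A run of the stated kind eventually stays in one of these balls, so some $x_k$ lies in the corresponding null set. Now $x_k=T_{t_{k-1}}\circ\dots\circ T_{t_0}(x_0)$. There are only countably many such compositions, and by Lemma 3.1 each pulls null sets back to null sets.

In the linear case we may decrease $\nu$ without changing the iterates or $\mathcal E$. ∎

We next determine when the test (2.4) makes the step eventually constant. Equation (1.2) is equivalent to

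$$(1-a)\sum_{j=0}^Ma^{-2j}=2\beta. \tag{3.5}$$

The left-hand side decreases strictly on $(0,1)$, from at least $1$ to $0$. So there is exactly one root $a\in(0,1)$, and $a=1-2\beta$ when $M=0$. From (3.5),

$$1-a\le\frac{2\beta}{M+1},\qquad a^M\ge1-2\beta,\qquad (1-a)a^{-M}\le2\beta. \tag{3.6}$$

Put $a_\omega=|1-\omega(1+a)|$.

**LEMMA 3.4.** *In the linear case, suppose that $x_k\to x_*$, that H1 and H2 hold at $x_*$, and that $\bar t\|r_*\|_\infty<1$. Then $t_k=\bar t$ for all large $k$ under either of the following conditions:*

(i) $\bar t\,b(x_*)<2(1-\beta)$;

(ii) $\bar t\,b(x_*)<1+a$, $\ \beta\le1/4$ *and* $a_\omega<1-2\beta$.

PROOF. Multiplying $f$ by $\bar t$, we may assume that $\bar t=1$. Let $\Theta=2(1-\beta)$ in case (i) and $\Theta=1+a$ in case (ii). Since $r(x_k)\to r_*$, all trial points are positive for large $k$.

*Step 1: the decrease in one step.* For $i\notin S$ choose $\bar w_i$ slightly larger than $\max\{x_{*,i},1\}$, and for $i\in S$ choose $\bar w_i>0$ small. Put

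$$\langle u,v\rangle=\sum_iu_iv_i/\bar w_i,\qquad N(u,v)=\Theta\langle u,v\rangle-u^THv.$$

Because $b(x_*)<\Theta$, the first choice makes $N$ positive definite on $V$. The second then makes it positive definite on $\ker A^T$.

For large $j$, the weights $w_{j,i}$ at $x_j$ are at most $\bar w_i$. Define $e_j,\ell_j\ge0$ by

$$e_j^2=\sum_i\Big(\frac1{w_{j,i}}-\frac1{\bar w_i}\Big)d_{j,i}^2,\qquad \ell_j^2=N(d_j,d_j)+\Theta e_j^2.$$

Then $\sigma_j^2=\langle d_j,d_j\rangle+e_j^2$ and $d_j^THd_j=\Theta\sigma_j^2-\ell_j^2$, while $\|d_j\|=O(\ell_j)$. For $0<t\le1$, Taylor's formula gives

$$2[f(x_j)-f(x_j+td_j)]=t(2-t\Theta)\sigma_j^2+(1+o(1))t^2\ell_j^2. \tag{3.7}$$

Thus, for large $j$, every trial step with $t\Theta\le2(1-\beta)$ is accepted. This proves case (i). In case (ii) we have $\omega\Theta<2(1-\beta)$, so $t_j\in\{1,\omega\}$ for large $j$.

*Step 2: consecutive directions.* Suppose that $d_{j,i}d_{j+1,i}>0$. If both factors are positive, both weights equal $1$. If both are negative, the weights are $x_{j,i}$ and the smaller number $x_{j+1,i}$. In either case $w_{j+1,i}\le w_{j,i}$. Discarding the other indices and using the Cauchy–Schwarz inequality, we get

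$$\sum_i\Big(\frac1{w_{j,i}}-\frac1{\bar w_i}\Big)d_{j,i}d_{j+1,i}\le e_je_{j+1}.$$

Also $-g(x_j)^Td_{j+1}=\sum_id_{j,i}d_{j+1,i}/w_{j,i}$, because $A^Td_{j+1}=0$. Expanding $g(x_{j+1})$ in $\sigma_{j+1}^2=-g(x_{j+1})^Td_{j+1}$ now yields

$$\begin{aligned}
\sigma_{j+1}^2&\le(1-t_j\Theta)\big[\langle d_j,d_{j+1}\rangle+e_je_{j+1}\big]+t_j\big[N(d_j,d_{j+1})+\Theta e_je_{j+1}\big]+o(1)\,t_j\ell_j\ell_{j+1}\\
&\le|1-t_j\Theta|\,\sigma_j\sigma_{j+1}+(1+o(1))\,t_j\ell_j\ell_{j+1}.
\end{aligned}$$

For any $\alpha_j\ge|1-t_j\Theta|$, it follows that

$$\alpha_j^2\sigma_j^2\ge\sigma_{j+1}^2-2(1+o(1))\,t_j\ell_j\ell_{j+1}. \tag{3.8}$$

*Step 3: summation over the memory.* Fix a large $k$. For the rest of the proof, let $t_k=1$ and $x_{k+1}$ denote the first trial step and trial point. Let $s$ be the last index in $\{k-M,\dots,k-1\}$ with $t_s=\omega$, and let $s=k-M$ if there is none. Put

$$\alpha_s=a^{M-(k-s)+1},\qquad \alpha_j=a\quad(s<j\le k).$$

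Since $a_\omega<a^M$ by (3.6), we have $|1-t_j\Theta|\le\alpha_j<1$ for $s\le j\le k$. Hence $t_j(2-t_j\Theta)\ge(1-\alpha_j^2)/\Theta$.

Define $\gamma_j=\big(\prod_{i=s}^{j-1}\alpha_i^{-2}-1\big)/\Theta$. Then

$$\gamma_j+\frac{1-\alpha_j^2}{\Theta}=\alpha_j^2\gamma_{j+1},\qquad 0=\gamma_s\le\dots\le\gamma_k=\frac{a^{-2M}-1}{\Theta}=2\beta-(1-a)<\frac12.$$

For $s\le j<k$ we have $t_{j+1}=1$, so (3.7) and (3.8) give

$$\begin{aligned}
\gamma_j\sigma_j^2+2[f(x_j)-f(x_{j+1})]\ge{}&\gamma_{j+1}\sigma_{j+1}^2+(1+o(1))(t_j\ell_j)^2\\
&-2\gamma_k(1+o(1))(t_j\ell_j)(t_{j+1}\ell_{j+1}).
\end{aligned}$$

Sum these inequalities and add (3.7) for $j=k$. The result is

$$2[f(x_s)-f(x_{k+1})]\ge2\beta\sigma_k^2+(1-2\gamma_k+o(1))\sum_{j=s}^k(t_j\ell_j)^2\ge2\beta\sigma_k^2.$$

So the first trial step satisfies (2.4). ∎

**THEOREM 3.5.** *In the linear case, let $\bar t\notin\mathcal E$. For almost every $x_0\in\mathcal X$, the algorithm does not converge to any regular saddle point with*

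$$\bar t\|r_*\|_\infty<1\quad\text{and}\quad\bar t\,b(x_*)<2(1-\beta).$$

*If $\beta\le1/4$ and $a_\omega<1-2\beta$, then $2(1-\beta)$ may be replaced by $1+a$.*

PROOF. By Lemma 3.4, a run converging to such a point eventually has $t_k=\bar t$. Both constants are less than $2$, so Theorem 3.3 applies. ∎

REMARK 3. If the feasible set is a polytope, then $b(x_*)$ and $r_*$ are bounded over all regular saddle points. For $r_*$ this holds because each of the finitely many sets $S$ makes $\lambda_*$ a fixed linear function of $g(x_*)$. Theorem 3.5 then covers all regular saddle points once $\bar t$ is small.

## 4. Local convergence to saddle points

In this section $m=0$; Remark 4 adds an equality constraint. The examples are quadratics

$$f_0(x)=\tfrac12(x-\xi)^TH(x-\xi),$$

where $\xi>0$ and $H$ is nonsingular and indefinite. We say that the saddle point $\xi$ *attracts robustly* if the following holds for all $\bar t$ close to $1$ and all $f$ close to $f_0$ in the $C^2$ norm on the unit ball about $\xi$: the algorithm converges R-linearly, from a nonempty open set of starting points, to the saddle point of $f$ near $\xi$. Since this involves an interval of values of $\bar t$, it cannot be due to the exceptional set $\mathcal E$.

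We first freeze the weights at $\xi$. For $\rho\ne0$ define

$$\psi_i(\rho)=\begin{cases}\xi_i\rho_i,&\rho_i\ge0,\\ \rho_i,&\rho_i<0,\end{cases}\qquad \Phi_\tau(\rho)=\rho-\tau H\psi(\rho),\qquad R(\rho)=\frac{\psi(\rho)^TH\psi(\rho)}{\rho^T\psi(\rho)}.$$

**LEMMA 4.1.** *For every $\eta>0$ there is an $\epsilon>0$ with the following property. Let $|\bar t-1|\le\epsilon$, and let $f$ be within $\epsilon$ of $f_0$ in the above norm. Then $f$ has a stationary point $x_*>0$ near $\xi$ whose Hessian has the inertia of $H$. Moreover, let $0<\|x-x_*\|\le\epsilon$, $\rho=H(x-x_*)$ and $t=\tau\bar t$ with $0<\tau\le1$. Then $x^+=x+td(x)$ is positive, and*

$$\|H(x^+-x_*)-\Phi_\tau(\rho)\|\le\eta\|\rho\|,\qquad\Big|\frac{\sigma(x)^2}{\rho^T\psi(\rho)}-1\Big|\le\eta,$$

$$\Big|\frac{f(x)-f(x^+)}{t\sigma(x)^2}-\Big(1-\frac\tau2R(\rho)\Big)\Big|\le\eta.$$

PROOF. The inverse function theorem gives $x_*=\xi+O(\epsilon)$, and then $g(x)=\rho+O(\epsilon\|\rho\|)$. Since $\psi$ is Lipschitz and $x=\xi+O(\epsilon)$, we get $d(x)=-\psi(\rho)+O(\epsilon\|\rho\|)$. The quantity $\rho^T\psi(\rho)$ is at least a fixed positive multiple of $\|\rho\|^2$. The estimates now follow from $\sigma^2=-g^Td$ and Taylor's formula. ∎

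In the first example, the line search itself holds the iterates near the saddle point. Full steps move the unstable coordinate one way and shortened steps move it the other way, and the acceptance test chooses between them.

**THEOREM 4.2.** *Let $M\ge0$, and suppose that*

$$2\beta<|1-\omega(1+a)|<1-2\beta. \tag{4.1}$$

*For every $\delta>0$ there is a quadratic $f_0$ in two variables, with $b(\xi)<1+a+\delta$, whose saddle point attracts robustly.*

Condition (4.1) implies the parameter conditions in the last sentence of Theorem 3.5. By (3.6), it holds for every $M$ if $4\beta\le|1-2\omega|\le1-4\beta$.

PROOF. *Step 1: reduction to one variable.* Put $\Theta=1+a$, and fix $\vartheta\in(0,1)$ with $\vartheta\Theta<\delta$. Take $\xi_1=\xi_2=(1-\vartheta)/(1+\vartheta)$, so that

$$\psi_i(\rho)=\frac{\rho_i-\vartheta|\rho_i|}{1+\vartheta}.$$

Let $H$ have the eigenvalue $(1+\vartheta)p$ on $(1,-1)^T$ and the eigenvalue $-(1+\vartheta)\mu$ on $(1,1)^T$. We shall take $\mu>0$ small and $p$ close to $\Theta$. Then $b(\xi)=(1+\vartheta)p<\Theta+\delta$.

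Write $\rho=(u+s,u-s)^T$ and $y=u/|s|$. When $|y|<1$, the map $\Phi_\tau$ is

$$s^+=s\,[1-\tau p(1-\vartheta y)],\qquad u^+=|s|\,[y+\tau\mu(y-\vartheta)], \tag{4.2}$$

and

$$\rho^T\psi(\rho)=\frac{2s^2(1-2\vartheta y+y^2)}{1+\vartheta},\qquad R=p-\mu+\frac{(1-\vartheta^2)(\mu-py^2)}{1-2\vartheta y+y^2}. \tag{4.3}$$

Substituting $y=\mu\vartheta z$ gives

$$z^+=\phi_\tau(z)=\frac{(1+\tau\mu)z-\tau}{|1-\tau p(1-\mu\vartheta^2z)|}.$$

Let $q_\tau(z)$ be the factor by which $\Phi_\tau$ multiplies $\rho^T\psi(\rho)$. For $\tau\in\{1,\omega\}$, bounded $z$ and $(p,\mu)$ near $(\Theta,0)$, the functions $\phi_\tau$, $q_\tau$ and $R$ are analytic in $(z,p,\mu)$. At $(p,\mu)=(\Theta,0)$, which we call *the limit*, they are

$$\phi_1(z)=\frac{z-1}{a},\quad \phi_\omega(z)=\frac{z-\omega}{a_\omega},\quad q_1=a^2,\quad q_\omega=a_\omega^2,\quad R=\Theta. \tag{4.4}$$

*Step 2: a trapping interval.* In the limit, $\phi_1$ has the repelling fixed point $z_+=1/(2-\Theta)$. The repelling fixed point of $\phi_\omega$ is

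$$\max\{1/\Theta,\ \omega/(2-\omega\Theta)\}<z_+.$$

Hence the increasing, expanding affine map $\phi_-=\phi_1^M\circ\phi_\omega$ satisfies $\phi_-(z_+)>z_+$, and its fixed point $z_-$ is less than $z_+$. If $M=0$, then $z_-\ge1/\Theta$.

Use an affine coordinate $\zeta$ in which $z_-=0$ and $z_+=1$, and put $a'=a^Ma_\omega$. The two maps become

$$\phi_-(\zeta)=\zeta/a',\qquad \phi_1(\zeta)=1-(1-\zeta)/a.$$

By (3.6) and (4.1), $1-a<a'<1$. Choose $\zeta_c\in(1-a,a')$, and let $z_c$ be the corresponding value of $z$. For small $e>0$, the intervals

$$I_-=[e,\zeta_c+e],\qquad I_+=[\zeta_c-e,1-e],\qquad I=I_-\cup I_+$$

satisfy

$$\phi_-(I_-)\cup\phi_1(I_+)\subset\operatorname{int}I. \tag{4.5}$$

We now regard them as fixed intervals of the variable $z$. The inclusion (4.5) persists for $(p,\mu)$ near the limit.

*Step 3: the forced outcomes of the test.* By (4.4), the decreases of $f$ in the limit are those of a quadratic in one variable with curvature $\Theta$, for which $f=\sigma^2/(2\Theta)$. The following statements hold there with strict inequalities.

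- Steps of length $1$ and $\omega$ both decrease $f$, and both multiply $|s|$ by a factor less than $1$.
- The step $\omega$ always passes (2.4), because $\omega\Theta<2(1-\beta)$.
- The $M$ steps that follow a step $\omega$ have length $1$. Indeed, the reference value in (2.4) is then at least $a_\omega^{-2}>a^{-2M}$ times the current value, and (1.2) applies.
- If $M\ge1$, the unit step is rejected at $k=0$, because $1-\Theta/2<\beta$.

These statements persist for $(p,\mu)$ near the limit and $z$ in any fixed bounded range.

*Step 4: the remaining outcomes.* Call $k$ a *decision index* if $k\ge M$ and the preceding $M$ steps had length $1$. At such an index the reference value is $f(x_{k-M})$. With frozen weights, the unit step is accepted exactly when $G(z_k)\ge\beta$, where

$$G(z)=\sum_{j=0}^M\Big(1-\tfrac12R(\phi_1^{-j}z)\Big)\prod_{i=1}^jq_1(\phi_1^{-i}z)^{-1}.$$

For $\mu=0$ we have $G=(1-p/2)\sum_{j=0}^M(p-1)^{-2j}$. This is strictly decreasing in $p$, and by (3.5) it equals $\beta$ at $p=\Theta$. So for small $\mu$ we can choose $p=p(\mu)$, with $p(\mu)\to\Theta$, such that $G(z_c)=\beta$.

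Expanding (4.2) and (4.3) gives, for bounded $z$,

$$\partial_zR=2(1-\vartheta^2)\vartheta^2\mu^2(1-pz)+O(\mu^3),\qquad \partial_z\log q_1=-\frac{4\vartheta^2\mu}{p-1}+O(\mu^2).$$

If $M=0$, then $G'=-\frac12\partial_zR$. This is positive on $I$ for small $\mu>0$, since $\min I>1/\Theta$. If $M\ge1$, the factors $q_1^{-1}$ contribute a positive term of order $\mu$ to $G'$, because $(\phi_1^{-i})'\to a^i>0$. This term dominates the contribution of $\partial_zR$.

Thus $G$ is strictly increasing on $I$ in both cases. It exceeds $\beta$ by a fixed margin on $I\setminus I_-$, and it falls short of $\beta$ by a fixed margin on $I\setminus I_+$.

*Step 5: the actual iteration.* Fix such a small $\mu>0$. Each assertion above is a strict inequality, on a compact range of $z$, that involves at most $M+1$ consecutive steps. By Lemma 4.1 with $\eta$ small enough, all of them hold for the actual iteration near $x_*$, with step lengths measured in units of $\bar t$.

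Let $k$ be a decision index with $z_k\in I$. If the unit step is accepted, then $z_k\in I_+$, and $k+1$ is a decision index with $z_{k+1}\in I$. If it is rejected, then $z_k\in I_-$. One step $\omega$ and $M$ unit steps follow, and $k+M+1$ is a decision index with $z_{k+M+1}\in I$.

Start with $z_0\in\operatorname{int}(I\setminus I_+)$ and $s_0\ne0$ small. The first unit step is rejected, so $M+1$ is a decision index with $z_{M+1}\in I$. By induction, $z_k$ stays bounded and $|s_k|$ decreases geometrically. Hence the iterates remain in the region where Lemma 4.1 applies, and $x_k\to x_*$ R-linearly. ∎

EXAMPLE. The parameter $\mu$ need not be very small. Take $M=0$, $\beta=1/20$, $\omega=1/10$ and

$$f_0(x)=\tfrac34(x_1-x_2)^2-\tfrac18\big(x_1+x_2-\tfrac23\big)^2.$$

Here $\vartheta=1/2$, $p=2$ and $\mu=1/3$. With frozen weights the unit step is accepted exactly when $104y^2-14y-1\ge0$, and the positive root of this polynomial lies in $(0.18,0.19)$. The full and shortened steps act by the increasing maps

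$$y\mapsto\frac{8y-1}{6-6y},\qquad y\mapsto\frac{62y-1}{48+6y}.$$

They send $[0.18,0.25]$ and $[0.08,0.19]$, respectively, into $[0.081,0.223]$. They multiply $|s|$ by $1-y$ and $0.8+0.1y$. So every starting point close enough to $(1/3,1/3)$ with $0.08<y<0.25$ converges to this saddle point.

The second example does not use the line search. Its mechanism is a product of long steps with different weights.

**LEMMA 4.3.** *For every $\delta>0$ there are an even integer $N\ge2$, a number $\zeta\in(0,1)$ and a symmetric $2\times2$ matrix $K$, with eigenvalues $-\delta/4$ and $2+\delta/2$, such that*

$$(I-K)^N\big(I-K\operatorname{diag}(\zeta,1)\big)$$

*is nilpotent.*

PROOF. Put $\mu=\delta/4$, $p=2+\delta/2$, $\alpha_1=1+\mu$ and $\alpha_2=p-1$, so that $\alpha_2>\alpha_1$. Define

$$Z=\frac{\alpha_1^{N+2}}\mu+\frac{\alpha_2^{N+2}}p,\qquad 1-\zeta=\frac Z{\alpha_1^{N+1}+\alpha_2^{N+1}}.$$

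As $N\to\infty$ we have $1-\zeta\to\alpha_2/p\in(0,1)$. Fix a large even $N$.

Let $e_1=(1,0)^T$. Choose $K$ so that the squared components of $e_1$ along its unit eigenvectors for $-\mu$ and $p$ are $\alpha_1^{N+2}/(\mu Z)$ and $\alpha_2^{N+2}/(pZ)$. The matrix $U=I-K$ has eigenvalues $\alpha_1$ and $-\alpha_2$, so

$$e_1^TU^jKe_1=\big[(-\alpha_2)^j\alpha_2^{N+2}-\alpha_1^{N+2+j}\big]/Z.$$

For $U_\zeta=I-K\operatorname{diag}(\zeta,1)=U+(1-\zeta)Ke_1e_1^T$ we obtain

$$\det U_\zeta=\det U\,\big[1+(1-\zeta)e_1^TU^{-1}Ke_1\big]=0,$$

$$\operatorname{tr}(U^NU_\zeta)=\alpha_1^{N+1}-\alpha_2^{N+1}+(1-\zeta)\frac{\alpha_2^{2N+2}-\alpha_1^{2N+2}}{Z}=0.$$

A $2\times2$ matrix with zero trace and zero determinant is nilpotent. ∎

**THEOREM 4.4.** *For every $\delta>0$ there is a quadratic $f_0$ in five variables, with one negative and four positive Hessian eigenvalues and with $b(\xi)<2+\delta$, whose saddle point attracts robustly for all $\beta\in(0,1/2)$, $\omega\in(0,1)$ and $M\ge0$. On the attracted open set, $t_k=\bar t$ for every $k$.*

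PROOF. Three additional variables will generate the sequence of weights required by Lemma 4.3. We first do this with a triangular matrix in place of $H$, and then make the matrix symmetric.

*Step 1: a triangular system.* Take $N$, $\zeta$ and $K$ from Lemma 4.3. Put

$$\kappa=2^N-\tfrac12,\qquad \gamma=1/\kappa<\tfrac12,\qquad \xi=\Big(1,\ \frac2{1-\gamma/2},\ \zeta,\ \zeta,\ 1\Big)^T,$$

$$s_0=\frac{2^{N+1}-1}{2^N+\kappa}\in(0,1),\qquad \theta=\frac{\xi_2s_0}{1+\gamma}.$$

Replace $(\rho_3,\rho_4)$ by the orthogonal coordinates $v=(\rho_3+\rho_4)/\sqrt2$ and $u=(\rho_3-\rho_4)/\sqrt2$. When $|u|<|v|$, the map $\psi$ multiplies $v$ and $u$ by the same weight $w$. This weight is $\zeta$ if $v>0$ and $1$ if $v<0$.

In the coordinates $(\rho_1,\rho_2,v,u,\rho_5)$ define

$$\Gamma=\begin{pmatrix}1-\gamma&0&0\\-\gamma&1-\gamma/2&0\\ \theta&-1&1\end{pmatrix}\oplus K,\qquad \Psi(\rho)=\frac{\rho-\Gamma\psi(\rho)}{\gamma}.$$

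The map $\Psi$ preserves the hyperplane $\rho_1=1$. On this hyperplane, with $s=\rho_2$ and $|u|<|v|$, it is given by

$$s^+=\begin{cases}1+s/2,&s<0,\\1-\kappa s,&s\ge0,\end{cases}\qquad \gamma v^+=(1-w)v+\psi_2(\rho)-\theta,$$

$$\gamma\begin{pmatrix}u^+\\ \rho_5^+\end{pmatrix}=\big(I-K\operatorname{diag}(w,1)\big)\begin{pmatrix}u\\ \rho_5\end{pmatrix}.$$

*Step 2: an attracting periodic orbit.* The first equation has the orbit $s_0,s_1,\dots,s_N$ of period $N+1$, where

$$s_j=2-2^{N+1-j}(2-s_0)<0\qquad(1\le j\le N).$$

The second equation then has the periodic solution

$$v_1=\theta>0,\qquad v_2=\frac{s_1-\zeta\theta}{\gamma}<0,\qquad v_{j+1}=\frac{s_j-\theta}{\gamma}<0\quad(2\le j\le N),$$

with $v_0=v_{N+1}$. So the points $(1,s_j,v_j,0,0)$ form a periodic orbit of $\Psi$. Along it, $w$ equals $\zeta$ once and equals $1$ the other $N$ times.

The components $\rho_2$, $\rho_3$ and $\rho_4$ are nonzero on the orbit, and $\xi_1=\xi_5=1$. Hence $\Psi$ is affine near each point of the orbit. Let $L_j$ be its linear part on the hyperplane at the $j$-th point, with indices taken modulo $N+1$. The product of the $L_j$ over one period is block triangular. Its diagonal blocks are $-\kappa2^{-N}$, $0$ and, by Lemma 4.3, a nilpotent matrix. Its spectral radius is therefore less than $1$.

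It follows that the norms

$$|h|_j=\|h\|+\sum_{k\ge0}\|L_{j+k}\cdots L_jh\|$$

are finite, and $|L_jh|_{j+1}=|h|_j-\|h\|$. Let $\Omega$ be the union of small open balls of equal radius, in these norms, about the points of the orbit. Then $\Psi(\overline\Omega)\subset\Omega$.

*Step 3: a symmetric matrix.* Give the five coordinates the levels $l=(0,1,2,2,2)$. The matrix $\Gamma$ is block lower triangular with respect to these levels, and its diagonal blocks are symmetric. Define

$$E=\operatorname{diag}(\varepsilon^{l_i}),\qquad H_{ij}=H_{ji}=\varepsilon^{l_i-l_j}\Gamma_{ij}\quad\text{for }l_i\ge l_j.$$

As $\varepsilon\downarrow0$, we have $E^{-1}HE\to\Gamma$, while

$$H\to\operatorname{diag}(1-\gamma,\ 1-\gamma/2,\ 1)\oplus K.$$

So $H$ has the stated inertia for small $\varepsilon$, and

$$b(\xi)\to\max\{1-\gamma,\ 2,\ 1,\ 2+\delta/2\}<2+\delta.$$

The matrix $E$ is also diagonal in the original coordinates, so $\psi(E\rho)=E\psi(\rho)$. Therefore $E^{-1}\Phi_1(E\rho)\to\gamma\Psi(\rho)$ uniformly on $\overline\Omega$. Also $E\rho\to(1,0,0,0,0)^T$ uniformly on $\overline\Omega$, so $R(E\rho)\to1-\gamma$.

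Fix a small $\varepsilon$ and then a small $\eta$. The open cone $\mathcal C=\{\tau E\rho:\tau>0,\ \rho\in\Omega\}$ then satisfies

$$\rho\in\mathcal C,\quad \|\rho'-\Phi_1(\rho)\|\le\eta\|\rho\|\quad\Longrightarrow\quad\rho'\in\mathcal C,\quad \rho_1'\le\rho_1/2. \tag{4.6}$$

On $\mathcal C$ we also have $\|\rho\|=O(\rho_1)$ and $1-R(\rho)/2-\eta>1/2$.

Start with $H(x_0-x_*)$ small and in $\mathcal C$. By Lemma 4.1, the first trial step decreases $f$ by more than $\bar t\sigma^2/2$, so it passes (2.4). By (4.6) the argument repeats at every iteration, and the error tends to zero geometrically. ∎

The last result shows that no step parameter needs to be chosen for attraction to occur.

**COROLLARY 4.5.** *There is a quadratic $f$ in seven variables, with a nonsingular indefinite Hessian and saddle point $x_*>0$, for which the iteration*

$$x_{k+1}=x_k+t_kd_k,\qquad t_k=\frac{\sigma_k^2}{d_k^TB_kd_k},$$

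*stays positive and converges to $x_*$ from a nonempty open set. Here $B_k$ may be $\nabla^2f$, which gives exact line search. It may also be the exact model matrix $\nabla^2f+\operatorname{diag}(\max\{r_i,0\}/x_i)$ of [16], which gives the Cauchy step with an inactive trust region.*

PROOF. Add $\frac18(x_6-1)^2+\frac78(x_7-1)^2$ to the quadratic of Theorem 4.4. Write $\rho=\nabla f(x)$, and put

$$\chi=\log|\rho_7/\rho_6|,\qquad e=|\rho_6|+\rho_1/|\rho_6|.$$

Suppose that $(\rho_1,\dots,\rho_5)\in\mathcal C$ and that $|\chi|$ and $e$ are less than a small number $\epsilon_0$. Then $x-x_*=O(e)$, the last two weights are $1+O(e)$, and the first five components of $\rho$ are $O(e|\rho_6|)$. For either choice of $B_k$ it follows that

$$t=\frac{4(\rho_6^2+\rho_7^2)}{\rho_6^2+7\rho_7^2}+O(e).$$

The main term is close to $1$. It is the exact steepest descent step for the last two variables alone. That step makes successive gradients orthogonal and so replaces $\chi$ by $-\chi$, as in the classical zigzag [1]. Hence $|\chi^+|\le|\chi|+Ce$ for a constant $C$.

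Since $t$ is close to $1$, Lemma 4.1 and (4.6) apply to the first five variables, and $0.7\le|\rho_6^+/\rho_6|\le0.8$. Therefore $e^+\le0.8e$. If also $|\chi_0|+5Ce_0<\epsilon_0$, induction shows that the suppositions hold at every iteration. Thus $e_k\to0$ and $x_k\to x_*$. ∎

REMARK 4. The examples in Theorems 4.2 and 4.4 can be placed on a simplex. Add a variable $x_{n+1}$ that does not occur in $f$, and the constraint

$$\varepsilon\sum_{i=1}^n(x_i-\xi_i)+x_{n+1}=1.$$

Near the saddle point, (2.2) gives $\lambda=O(\varepsilon\|g\|)$. The first $n$ components of $d$ therefore change by $O(\varepsilon^2\|g\|)$. For small $\varepsilon>0$ the estimates of Lemma 4.1 remain valid for these components, and $b$ does not increase. So the saddle point attracts a relatively open subset of the simplex.

## Conclusions

A scaling that depends on the signs of the reduced gradient can make a nondegenerate interior saddle point attract an open set, even though every step gives sufficient decrease. For regular saddle points, and under the side conditions of Section 3, the exact threshold for avoidance with an eventually constant step is $tb=2$. For nonmonotone backtracking in the linear case it is $\bar tb=1+a$, provided that (4.1) holds. This value increases from $2(1-\beta)$ towards $2$ as the memory grows.

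Three questions are left open. For $\omega=1/2$ and $\beta\le1/4$, our results only place the backtracking threshold between $1+a$ and $2$, an interval of length at most $2\beta/(M+1)$. We have not treated saddle points that violate H1 or H2. Finally, for nonlinear constraints we have not determined when a test based on Fletcher's function makes the step eventually constant.
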